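# The exact worst-case value of reconfigurability in a fleet of robots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a fleet of elementary robots that assemble into poly-robots of up to $P$ modules to carry $K\ge2$ types of loads in $T$ periods, with demands set for the horizon as a whole. Chaikovskaia, Gayon and Quilliot proved that changing the assemblies between periods saves at most $PK$ robots. We show that the largest possible saving is exactly
$$\left\lfloor\left(1-\frac1T\right)\left(mP-\frac{m(m-1)}2\right)\right\rfloor,\qquad m=\min(P,K).$$
If at most $H$ load types have a capacity that can drop when the poly-robot grows, the formula remains exact with $m=\min(P,K,H+1)$. For a prescribed size $N$ of the reconfigurable fleet, we determine the largest saving within a factor of two, and exactly when $m=1$, $m\ge\min(P,N)$ or $N\ge4P^2$. When $s$ divides $T$, we also determine, within $2P$ robots, the worst-case cost of reconfiguring only $s-1$ times. Finally, we give a closed formula for the reconfigurable fleet size with unit capacities and up to four load types.

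**Keywords:** Fleet sizing; Reconfigurability; Robots; Worst-case analysis; Bin packing.

## 1. Introduction

In a modular transport system, identical elementary robots, called bots, join together to form poly-robots. Small assemblies handle light items and large ones handle heavy items. The operator can build the assemblies once, or rebuild them between trips. Rebuilding requires equipment and coordination, so it is useful to know how many bots it can save.

Chaikovskaia, Gayon and Quilliot introduced a model for this question in *Optimization of a fleet of reconfigurable robots*, cited below as CGQ. Let $N_W$ and $N_R$ be the minimum numbers of bots without and with reconfiguration. Their general result is $N_W-N_R\le PK$, where $P$ is the maximum size of a poly-robot and $K$ is the number of load types.

In this paper, we replace this estimate by the exact maximum of $N_W-N_R$ for every $P$, $K$ and horizon length $T$. This maximum is smaller than $P(P+1)/2$, however many load types there are. It is smaller than $P$ if adding a bot to a poly-robot never lowers a capacity. We then examine how the saving depends on the fleet size and on the number of reconfigurations.

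## 2. Literature review

We first recall what is known about the model, then the packing and scheduling tools that we use. We end with a list of our results.

### Fleets of reconfigurable robots

The closest work is CGQ. Their bound $PK$ (their Theorem 2) comes from giving each load type its own poly-robots, in its most efficient configuration. For unit capacities, they compute $N_W$ for all $K$ and state a formula for $N_R$ when $K\le3$ (their Theorem 1). From these they derive $N_W-N_R\le K-1$ for $K\le3$ (their Theorem 3), and they note that this extends to larger $K$ when small loads are plentiful.

Bergé et al. (2024) give a $4/3$-approximation algorithm for computing $N_R$, which is a strongly NP-hard problem. Static and dynamic allocations have also been compared in other models, such as cache partitioning (Hassidim et al., 2012). We know of no earlier improvement of the bound $PK$.

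### Packing and scheduling

Our upper bounds use a variant of first-fit decreasing (Johnson et al., 1974), together with the least-loaded rule of list scheduling (Graham, 1969). With unit capacities, our construction reduces to the largest-first assignment in Appendix A.1 of CGQ, which resembles the linear grouping of Fernandez de la Vega and Lueker (1981). One of our lower bounds relies on a theorem of Chen et al. (2005) on partitions of $\{1,\dots,n\}$.

With unit capacities, computing $N_R$ is a makespan problem with $K$ job sizes. It is solvable in polynomial time for two sizes (McCormick et al., 2001) and for any fixed number of sizes (Goemans and Rothvoss, 2020). Our addition in this case is an explicit formula for $K\le4$. All but one of its terms come from rounding inequalities in the sense of Chvátal (1973).

### Contributions

Sections 3 and 4 describe the model. Section 5 gives $N_R$ for unit capacities and $K\le4$, which corrects the formula of CGQ for $K=3$ and adds the case $K=4$. Section 6 contains the main result, Theorem 2, which is the exact worst-case value of $N_W-N_R$. It is followed by bounds for a given fleet size (Theorem 3) and for a limited number of reconfigurations (Theorem 4). Section 7 evaluates the formulas on a few cases. The proofs are in the appendices.

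## 3. Assumptions and notations

We use the model of CGQ. A $p$-bot is a poly-robot made of $p$ bots, where the *configuration* or *size* $p$ lies in $\{1,\dots,P\}$. In each of $T$ periods, a $p$-bot either stays idle or carries up to $c_{pk}\in\mathbb N$ loads of a single type $k\in\{1,\dots,K\}$. By the end of the horizon, $d_k\in\mathbb N$ loads of type $k$ must have been carried. Every type can be carried by some configuration. Some demands may be zero, but not all.

We call type $k$ *monotone* if $c_{1k}\le c_{2k}\le\dots\le c_{Pk}$. We fix an integer $H$ with $0\le H\le K$ and consider the instances with at most $H$ non-monotone types. Taking $H=K$ imposes no restriction. We set
$$m=\min(P,K,H+1),\qquad S(Q)=\sum_{i=1}^{Q}\min(i,m).$$
Thus $S(Q)$ is the sum of the $\min(m,Q)$ largest elements of $\{1,\dots,Q\}$. In particular, $S(P)=mP-m(m-1)/2$.

| Symbol | Meaning |
|---|---|
| $P,\ K,\ T$ | Numbers of configurations, load types and periods |
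| $c_{pk},\ d_k$ | Capacities and demands |
| $H$ | Bound on the number of non-monotone types |
| $N_W,\ N_R$ | Minimum fleet sizes without and with reconfiguration |
| $N^{(s)}$ | Minimum fleet size with at most $s-1$ reconfiguration dates |
| $x^+$ | $\max(x,0)$ |

**Example.** Let $P=K=4$ and $T=10$. Only $k$-bots can carry type $k$, one load at a time, and the demands are $(31,1,1,1)$. Without reconfiguration we need four 1-bots and one poly-robot of each other size, so $N_W=13$. With reconfiguration, Table 1 uses four bots and leaves none idle, so $N_R=4$. Theorem 2 shows that no instance with $P=4$ saves more than these nine bots.

| Period | 1 | 2 | 3 | 4 to 10 |
|---|---|---|---|---|
| Sizes in use | 4 | 3, 1 | 2, 1, 1 | 1, 1, 1, 1 |

*Table 1: An optimal schedule with reconfiguration*

**Discussion of assumptions.** Monotonicity is natural when extra bots only add lifting power. It can fail when a large assembly does not fit in the aisle where some type is stored. It is essential that demands refer to the whole horizon, since CGQ show that the saving is unbounded when each period has its own demand.

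## 4. Mathematical formulations

Let $x^t_{pk}$ be the number of $p$-bots carrying type $k$ in period $t$. All variables are non-negative integers, and every variant includes the demand constraints
$$\sum_{t=1}^T\sum_{p=1}^P c_{pk}\,x^t_{pk}\ge d_k\qquad\forall k.\tag{1}$$
The first two programs below are those of CGQ.

### 4.1. Without reconfiguration

The fleet contains $x_p$ poly-robots of size $p$ throughout the horizon:
$$N_W=\min\Big\{\sum_p p\,x_p\ :\ (1),\quad \sum_k x^t_{pk}\le x_p\ \ \forall p,t\Big\}.$$

### 4.2. With reconfiguration

Only the number of bots at work in each period is limited:
$$N_R=\min\Big\{N\ :\ (1),\quad \sum_{p,k}p\,x^t_{pk}\le N\ \ \forall t\Big\}.$$

### 4.3. With limited reconfiguration

For $1\le s\le T$, cut the horizon into non-empty intervals $I_1,\dots,I_s$, called *phases*. Phase $j$ has $x_{pj}$ poly-robots of size $p$. We minimize $N$ subject to (1) and
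$$\sum_k x^t_{pk}\le x_{pj}\quad\forall p,\ \forall j,\ \forall t\in I_j,\qquad\qquad\sum_p p\,x_{pj}\le N\quad\forall j.$$
We write $N^{(s)}$ for the best value over all choices of the phases. Then $N^{(1)}=N_W$ and $N^{(T)}=N_R$.

## 5. Minimum number of bots for unit capacities

In the unit-capacity case, $P=K$, and $c_{pk}$ equals 1 for $p\ge k$ and 0 for $p<k$. Define
$$\Theta=\left\{\tfrac14,\tfrac13,\tfrac12,\tfrac23,\tfrac34,1\right\},\qquad \varphi(r)=\begin{cases}2r&\text{if $r$ is even,}\\2r+1&\text{if $r$ is odd.}\end{cases}$$

**Theorem 1 (Unit capacities).** *Assume unit capacities and $K\le4$, and put $d_k=0$ for $k>K$. Then*
$$N_R=\max\left\{\ \max_{\theta\in\Theta}\left\lceil\frac1\theta\left\lceil\frac1T\sum_{k=1}^4\lfloor\theta k\rfloor d_k\right\rceil\right\rceil,\ \ \varphi\!\left(\left\lceil\frac{d_3+2d_4}{T}\right\rceil\right)\right\}.\tag{2}$$

The proof is in Appendix A.

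For $K=3$, this differs from formula (6) of CGQ, which can overestimate $N_R$. Take $T=2$ and demands $(1,2,1)$. Their formula gives 5, whereas (2) gives 4. Four bots do suffice, with sizes $3,1$ in the first period and $2,2$ in the second. Their Theorem 3 is derived from that formula, but its conclusion is correct. Section 6.1 establishes it for all $K$ by another route.

## 6. Reconfigurable versus non-reconfigurable fleet

If $K=1$, then $N_W=N_R$, because the most productive period of a schedule can be repeated $T$ times. From now on, $K\ge2$. The next theorem is our main result.

**Theorem 2 (General case).** *Let $K\ge2$ and $m=\min(P,K,H+1)$. Every instance with at most $H$ non-monotone types satisfies*
$$0\le N_W-N_R\le\left\lfloor\left(1-\frac1T\right)\left(mP-\frac{m(m-1)}2\right)\right\rfloor.\tag{3}$$
*For all values of $P$, $K$, $T$ and $H$, and for every $N\ge4P^2$, the upper bound is attained by such an instance with $N_R=N$.*

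The proof is in Appendix B. It reassigns the trips of an optimal reconfigurable schedule, largest first, to permanent poly-robots. At any moment, the poly-robots that still have free periods differ both in size and in the load type that caused their creation. Counting these free periods at every size threshold gives (3).

With no assumption on the capacities, $m=\min(P,K)$. The bound in (3) is always smaller than $PK$, and it stops growing with $K$ once $K\ge P$.

### 6.1. Monotone and unit capacities

If all types are monotone, we may take $H=0$, so that $m=1$. Then (3) reads
$$N_W-N_R\le P-\lceil P/T\rceil\le P-1,$$
whatever the number of types and the values of the capacities.

Unit capacities are monotone. Hence the bound $K-1$ of CGQ holds for every $K$ and all demands, and it improves to $K-\lceil K/T\rceil$. The latter value is attained for every $N\ge K$ by $d_K=1$, $d_1=TN-K$ and no other demand (Appendix B.2).

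### 6.2. Effect of the fleet size

For a small fleet, the saving can be smaller than (3) allows. Let $G(N)$ be the maximum of $N_W-N_R$ over the instances with parameters $P,K,T$, at most $H$ non-monotone types and $N_R=N$.

**Theorem 3 (Given fleet size).** *Let $K\ge2$, $N\ge1$, $Q=\min(P,N)$ and*
$$U(N)=\left\lfloor\left(1-\frac1T\right)\min\{TN,\ S(Q)\}\right\rfloor.$$
*Then $U(N)/2\le G(N)\le U(N)$. Moreover, $G(N)=U(N)$ if $m=1$, if $m\ge Q$, or if $N\ge4P^2$.*

In two important cases, this settles all fleet sizes at once and gives the largest relative saving.

**Corollary 1 (Largest ratio).** *Let $K\ge2$. Over the instances whose types are all monotone,*
$$\max\frac{N_W}{N_R}=2-\frac1{\min(P,T)}.$$
*If $K\ge P$, then over all instances,*
$$\max\frac{N_W}{N_R}=\min\left\{T,\ 1+\frac1P\left\lfloor\left(1-\frac1T\right)\frac{P(P+1)}2\right\rfloor\right\}.$$

Both statements are proved in Appendix C. Thus, with monotone capacities, reconfiguration always saves less than half of the fleet. With arbitrary capacities, $K\ge P$ and $T\ge P(P+1)/2$, it can divide the fleet size by $(P+3)/2-1/P$. The example of Section 3 reaches this value, which is $13/4$ for $P=4$.

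### 6.3. Limited reconfiguration

We now ask how much is lost by reconfiguring only a few times.

**Theorem 4 (Limited reconfiguration).** *Let $K\ge2$ and $1\le s\le T$. Every instance with at most $H$ non-monotone types satisfies*
$$N^{(s)}-N_R\le\frac{\lceil T/s\rceil-1}{T}\,S(P)+P<\frac{S(P)}s+P,$$
*and some such instance satisfies*
$$N^{(s)}-N_R\ge\left(\frac1s-\frac1T\right)S(P)-P.$$

The proof is in Appendix D. When $s$ divides $T$, the first upper bound and the lower bound differ by $2P$. For any $s$ with $m\le s\le T$, the fleet exceeds $N_R$ by fewer than $2P$ bots, since $S(P)\le mP$.

## 7. Numerical illustration

Table 2 compares the bound $PK$ with the exact worst-case savings. Its entries are evaluations of (3).

| $P$ | $K$ | $T$ | Bound $PK$ | Arbitrary capacities | $H=1$ | $H=0$ |
|---|---|---|---|---|---|---|
| 4 | 4 | 2 | 16 | 5 | 3 | 2 |
| 4 | 4 | 10 | 16 | 9 | 6 | 3 |
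| 4 | 12 | 40 | 48 | 9 | 6 | 3 |
| 12 | 4 | 40 | 48 | 40 | 22 | 11 |
| 12 | 12 | 40 | 144 | 76 | 22 | 11 |

*Table 2: Largest possible value of $N_W-N_R$*

## 8. Conclusion

For demands set over the whole horizon, we have determined the largest number of bots that reconfiguration can save, for all numbers of configurations, load types and periods. A saving of $P$ bots or more requires a load type whose capacity drops as the poly-robot grows.

Two of our refinements are not exact. When $2\le m<\min(P,N)$ and $N<4P^2$, Theorem 3 gives the worst case only within a factor of two. The bounds of Theorem 4 differ by $2P$ when $s$ divides $T$, and by less than $2P+S(P)/T$ otherwise. Closing these gaps is left open.

## Appendix A. Proof of Theorem 1

With reconfiguration, we may assume that each load of type $k$ is carried by a $k$-bot. We must therefore place $d_k$ items of size $k$ in $T$ periods of capacity $N$.

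An integer $N$ is at least the term of (2) indexed by $\theta$ if and only if $\sum_k\lfloor\theta k\rfloor d_k\le T\lfloor\theta N\rfloor$. So $N$ is at least the right-hand side of (2) if and only if the following conditions hold:

- (a) $d_1+2d_2+3d_3+4d_4\le TN$;
- (b) $d_2+d_3+2d_4\le T\lfloor N/2\rfloor$;
- (c) $d_3+d_4\le T\lfloor N/3\rfloor$;
- (d) $d_2+2d_3+2d_4\le T\lfloor 2N/3\rfloor$;
- (e) $d_4\le T\lfloor N/4\rfloor$;
- (f) $d_2+2d_3+3d_4\le T\lfloor 3N/4\rfloor$;
- (g) $\varphi(\lceil(d_3+2d_4)/T\rceil)\le N$.

### Appendix A.1. Necessity

A period with $n_k$ items of size $k$ satisfies $\sum_k kn_k\le N$, hence $\sum_k\lfloor\theta k\rfloor n_k\le\lfloor\theta N\rfloor$. Summing over the periods gives (a)–(f).

In some period, $r=n_3+2n_4$ is at least $\lceil(d_3+2d_4)/T\rceil$. Since $n_3$ and $r$ have the same parity, $N\ge3n_3+4n_4=2r+n_3\ge\varphi(r)$. As $\varphi$ is increasing, (g) follows.

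### Appendix A.2. Sufficiency

Assume (a)–(g). Put $Y=d_3+d_4$, $W=d_2+2Y$ and $j=\lfloor Y/T\rfloor$. Choose $y_1,\dots,y_T\in\{j,j+1\}$ with sum $Y$. Start from $w_t=2y_t$, and add 1 to a smallest $w_t$ a total of $d_2$ times. Then $\sum_tw_t=W$ and $w_t\ge2y_t$. One of two cases occurs.

- (I) The $w_t$ differ by at most 1.
- (II) Both $2j$ and $2j+2$ occur among the $w_t$. We have $w_t=2j+2$ when $y_t=j+1$, and $w_t\in\{2j,2j+1\}$ otherwise.

The largest $w_t$ is $\lceil W/T\rceil$ in case (I) and $2\lceil Y/T\rceil$ in case (II). By (d) and (c), it is at most $2N/3$. Hence $e_t=(2w_t-N)^+$ is at most $\lfloor N/3\rfloor$.

We claim that $E=\sum_te_t\le d_3$. If $2w_t\le N$ for all $t$, then $E=0$. If $2w_t\ge N$ for all $t$, then $E=2W-TN\le d_3$ by (a). Otherwise $2\min_tw_t<N<2\max_tw_t$, and four possibilities remain.

- In case (I), $N=2\min_tw_t+1$ and $e_t=w_t-\lfloor N/2\rfloor$. So $E=W-T\lfloor N/2\rfloor\le d_3$ by (b).
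- In case (II) with $N=4j+1$, we have $e_t=(w_t-2j)+(y_t-j)$. So $E=W+Y-3Tj\le d_3$ by (f).
- In case (II) with $N=4j+2$, we have $e_t=2(y_t-j)$. Since $\varphi(2j+1)>N$, condition (g) gives $d_3+2d_4\le2Tj$. So $E=2Y-2Tj\le d_3$.
- In case (II) with $N=4j+3$, we have $e_t=y_t-j$. So $E=Y-Tj\le d_3$ by (e).

By the claim and (c), there are integers $z_t$ with $e_t\le z_t\le\lfloor N/3\rfloor$ and $\sum_tz_t=d_3$. Place $z_t$ items of size 3 in period $t$, leaving room $r_t=N-3z_t\ge0$. Since $N+z_t\ge2w_t\ge4y_t$,
$$\sum_t\lfloor r_t/4\rfloor\ge\sum_t(y_t-z_t)=d_4,\qquad\sum_t\lfloor r_t/2\rfloor\ge\sum_t(w_t-2z_t)=d_2+2d_4.$$
By the first inequality, the items of size 4 can be placed. Each of them uses up exactly two places for items of size 2, so by the second inequality the items of size 2 can be placed next. The items of size 1 then fit by (a). ∎

## Appendix B. Proof of Theorem 2

We use the following property of the least-loaded rule, which is immediate by induction.

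> (LL) Start with empty groups and add items of size at most $Q$ one at a time, each to a group of smallest total. Then the totals never differ by more than $Q$.

### Appendix B.1. Upper bound

The following lemma allows several phases, so that it also serves for Theorem 4.

**Lemma 1.** *Consider an instance with at most $H$ non-monotone types and $N_R=N$, and let $Q=\min(P,N)$. Cut the horizon into phases of lengths $L_1,\dots,L_s$, and let $L=\max_jL_j$. There is a solution with no reconfiguration inside a phase, using $B_j$ bots in phase $j$, such that*
$$\sum_jL_jB_j\le TN+(L-1)S(Q)\qquad\text{and}\qquad\max_jB_j-\min_jB_j\le Q.$$

*Proof.* Take an optimal reconfigurable solution. List its *trips*, with $\sum_tx^t_{pk}$ copies of each pair $(p,k)$, and call $p$ the size of such a trip. Every size is at most $Q$, and the sizes add up to at most $TN$.

As long as some trip $(p,k)$ satisfies $c_{qk}\ge c_{pk}$ for some $q<p$, replace it by $(q,k)$. This process terminates, lowers the sizes and keeps the demands covered. Afterwards, every trip $(p,k)$ satisfies
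$$c_{qk}<c_{pk}\qquad\text{for all }q<p.\tag{B.1}$$

*Construction.* A poly-robot of phase $j$ has $L_j$ *slots*, one per period. It is *open* if one of its slots is empty. Start with no poly-robots and process the trips by non-increasing size. Trip $(p,k)$ is treated as follows.

1. If some open poly-robot has a size $q$ with $c_{qk}\ge c_{pk}$, put the trip in one of its empty slots.
2. Otherwise, create a $p$-bot in a phase that currently has the fewest bots. Put the trip in one of its slots and give the new poly-robot the *label* $k$.

Each trip is performed with at least its original capacity, so all demands are met. The second inequality of the lemma follows from (LL).

*Open poly-robots.* Consider two poly-robots that are open at the same moment. Let the older have size $q$, and let the younger have size $p$ and label $k$. The processing order gives $q\ge p$. The older one was already open when the younger one was created, so $c_{qk}<c_{pk}$. This has three consequences.

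- The sizes are different: $q>p$.
- Type $k$ is not monotone.
- The label of the older one is not $k$. Otherwise $(q,k)$ would be a trip, and (B.1) would give $c_{pk}<c_{qk}$.

Thus, at any moment, the open poly-robots have distinct sizes and distinct labels, and all labels except possibly that of the oldest are non-monotone. There are therefore at most $m$ open poly-robots.

*Counting.* Fix $\ell\in\{1,\dots,Q\}$. Let $\nu_\ell$ be the number of trips of size at least $\ell$. Let $\sigma_\ell$ be the total number of slots of the poly-robots of size at least $\ell$ in the final solution.

Consider the moment when exactly the trips of size at least $\ell$ have been processed. The poly-robots existing at that moment are precisely the final ones of size at least $\ell$, and $\nu_\ell$ of their slots are filled. The open ones have distinct sizes in $\{\ell,\dots,Q\}$, so there are at most $\min(m,Q-\ell+1)$ of them. Each has at most $L-1$ empty slots. Hence
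$$\sigma_\ell\le\nu_\ell+(L-1)\min(m,Q-\ell+1).$$
Now sum over $\ell$. A $p$-bot of phase $j$ contributes $pL_j$ to $\sum_\ell\sigma_\ell$, so this sum equals $\sum_jL_jB_j$. Similarly, $\sum_\ell\nu_\ell$ is the total size of the trips, which is at most $TN$. The last terms add up to $(L-1)S(Q)$. ∎

Apply Lemma 1 with a single phase of length $T$. Since $N_W-N_R$ is an integer, we obtain
$$N_W-N_R\le\lfloor(1-1/T)S(Q)\rfloor,\qquad Q=\min(P,N_R).\tag{B.2}$$
As $S(Q)\le S(P)$, this proves the upper bound in (3). The inequality $N_R\le N_W$ is clear.

### Appendix B.2. Tightness when $m=1$

In the constructions that follow, any unused type receives demand 0 and capacity 1 in every configuration. We also use the identity $\lfloor(1-1/T)n\rfloor=n-\lceil n/T\rceil$, valid for every integer $n$.

Let $N\ge1$ and $Q=\min(P,N)$. Take two monotone types. The first has demand $TN-Q$ and capacity 1 in all configurations. The second has demand 1, capacity 1 for $p\ge Q$, and capacity 0 for $p<Q$.

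At least $TN$ bot-periods are needed. They suffice if we use one $Q$-bot once and 1-bots everywhere else. So $N_R=N$.

Without reconfiguration, the $TN-Q+1$ loads require at least $\lceil(TN-Q+1)/T\rceil$ poly-robots, one of which has size at least $Q$. Therefore
$$N_W\ge Q-1+\left\lceil\frac{TN-Q+1}T\right\rceil=N+Q-\left\lceil\frac QT\right\rceil.$$
Since $S(Q)=Q$ when $m=1$, this instance attains (B.2). For $N\ge P$, it attains (3).

### Appendix B.3. Tightness when $m\ge2$

Let $A\subseteq\{1,\dots,P\}$ have between 1 and $m$ elements, and let $n_p\in\mathbb N$ for $p\in A$. The associated *rigid instance* has one type for each $p\in A$, with demand $n_p$. This type has capacity 1 in configuration $p$ and 0 in the others, with one exception: the type of $\max A$ has capacity 1 in all configurations of size at least $\max A$.

A rigid instance uses at most $m\le K$ types, of which at most $m-1\le H$ are non-monotone. No configuration can carry two of them. Hence
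$$N_W=\sum_{p\in A}p\left\lceil\frac{n_p}T\right\rceil,\qquad N_R\ge\left\lceil\frac1T\sum_{p\in A}p\,n_p\right\rceil.\tag{B.3}$$

Let $N\ge4P^2$, $A=\{P-m+1,\dots,P\}$ and $S=S(P)$. The set $A$ contains $P$ and $P-1$, and its elements add up to $S\le P^2$.

Put $R=N-\lceil S/T\rceil$, so that $R\ge3P^2$. Choose $b\in\{P,\dots,2P-1\}$ with $b\equiv-R\pmod P$. Then $a=(R-b(P-1))/P$ is an integer, $a\ge P$, and $R=aP+b(P-1)$. Take the rigid instance with
$$n_P=aT+1,\qquad n_{P-1}=bT+1,\qquad n_p=1\ \text{ for the other }p\in A.$$
By (B.3), $N_W=R+S$ and $N_R\ge R+\lceil S/T\rceil=N$.

It remains to find a schedule with $N$ bots. First distribute one trip of each size in $A$ among the periods by the least-loaded rule. By (LL), the resulting totals $\lambda_1,\dots,\lambda_T$ differ by at most $P$.

Choose $\mu_t\in\{\lfloor S/T\rfloor,\lceil S/T\rceil\}$ with $\sum_t\mu_t=S$, and put $u_t=\mu_t-\lambda_t$. Then $\sum_tu_t=0$. Also $|u_t|\le P$, because $\mu_t$ and $\lambda_t$ both lie between the smallest and the largest of the totals.

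In period $t$, add $a+u_t$ trips of size $P$ and $b-u_t$ trips of size $P-1$. These numbers are non-negative, and they add up to $aT$ and $bT$ over the horizon, so the demands are met. Period $t$ uses
$$\lambda_t+R+u_t=\mu_t+R\le N$$
bots. Thus $N_R=N$ and $N_W-N_R=S-\lceil S/T\rceil$, which is the bound in (3). ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

### Appendix C.1. Theorem 3

Giving every trip of an optimal reconfigurable schedule its own poly-robot shows that $N_W\le TN_R$. Together with (B.2), this gives $G(N)\le U(N)$. Appendices B.2 and B.3 show that equality holds if $m=1$ or $N\ge4P^2$. The other cases use the next lemma.

**Lemma 2.** *Suppose that at most $m-1$ distinct elements of $\{2,\dots,Q\}$, with sum $M$, can be distributed among $T$ periods so that each period receives a total of at most $N$. Then $G(N)\ge\lceil(1-1/T)M\rceil$.*

*Proof.* Take the rigid instance with one load for each of these sizes and $TN-M$ loads for size 1. The latter fill the remaining room exactly, so $N_R=N$ by (B.3). Again by (B.3),
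$$N_W=M+\left\lceil\frac{TN-M}T\right\rceil=N+\left\lceil\left(1-\frac1T\right)M\right\rceil.\qquad∎$$

*Case $m\ge Q$.* Here $S(Q)=Q(Q+1)/2$. We use the following published result.

> **Theorem (Chen et al., 2005).** Let $a_1\ge\dots\ge a_r$ be positive integers with $r\ge2$, sum $n(n+1)/2$ and $a_{r-1}\ge n$. Then $\{1,\dots,n\}$ can be partitioned into $r$ sets with sums $a_1,\dots,a_r$.

It follows that $\{1,\dots,Q\}$ can be partitioned into sets that all have sum $N$, except possibly a last one of smaller sum. This is trivial if $S(Q)\le N$. Otherwise the theorem applies with $n=Q$, because $N\ge Q$.

Keep the first $T$ sets, or all of them if there are fewer. Their total is $V=\min\{TN,S(Q)\}$. Delete the element 1 if it is present. At most $Q-1\le m-1$ elements remain, and their sum is at least $V-1$. Lemma 2 gives
$$G(N)\ge\left\lceil\left(1-\frac1T\right)(V-1)\right\rceil=V-\left\lceil\frac VT\right\rceil=U(N).$$

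*Case $2\le m<Q$.* Insert $Q,Q-1,\dots,Q-m+2$ in this order, each into a period where it fits within the total $N$. Stop at the first failure, and let $M$ be the sum inserted.

If there is no failure, then $M=S(Q)-(Q-m+1)$. The omitted number is the smallest of $m\ge2$ terms with sum $S(Q)$, so $M\ge S(Q)/2$.

If $p$ cannot be inserted, every period has a total greater than $N-p\ge0$. Each period therefore contains an earlier element, and its total also exceeds $p$. So every total exceeds $N/2$, and $M>TN/2$.

In both situations, Lemma 2 gives $G(N)\ge U(N)/2$. ∎

### Appendix C.2. Corollary 1

The two statements correspond to $m=1$ and $m=P$. In both cases, $G(N)=U(N)$ for all $N$. Put $g(Q)=\lfloor(1-1/T)S(Q)\rfloor$. The largest ratio for a given $N$ is $\min\{T,1+g(Q)/N\}$. Since $Q\le N$, with equality when $N\le P$, the largest ratio overall is
$$\min\Big\{T,\ 1+\max_{1\le Q\le P}g(Q)/Q\Big\}.$$

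If $m=1$, then $g(Q)/Q=1-\lceil Q/T\rceil/Q\le1-1/\min(P,T)$, with equality at $Q=\min(P,T)$. The first formula follows, because $2-1/\min(P,T)\le T$.

If $m=P$, we check that the maximum is reached at $Q=P$. This is trivial for $P=1$. For $P\ge2$ and $Q<P$,
$$\frac{g(P)}P\ge\left(1-\frac1T\right)\frac{S(P)-1}P\ge\left(1-\frac1T\right)\frac P2\ge\left(1-\frac1T\right)\frac{Q+1}2\ge\frac{g(Q)}Q.\qquad∎$$

## Appendix D. Proof of Theorem 4

Cut the horizon into $s$ phases of lengths $\lfloor T/s\rfloor$ or $\lceil T/s\rceil$, and apply Lemma 1. Let $B=\max_jB_j$. Every $B_j$ is at least $B-P$, so
$$T(B-P)\le\sum_jL_jB_j\le TN_R+(\lceil T/s\rceil-1)S(P).$$
Since $N^{(s)}\le B$ and $\lceil T/s\rceil-1<T/s$, the upper bounds follow.

For the lower bound, take the rigid instance with $A=\{P-m+1,\dots,P\}$ and $n_p=1$ for all $p\in A$. Each size in $A$ must be present in at least one phase. The numbers of bots of the $s$ phases therefore add up to at least $S(P)$, which gives $N^{(s)}\ge S(P)/s$. Distributing the $m$ trips among the periods by the least-loaded rule gives $N_R\le S(P)/T+P$ by (LL). Subtracting the two inequalities completes the proof. ∎

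## References

P. Bergé, M. Chaikovskaia, J.-P. Gayon, and A. Quilliot. Approximation algorithms for job scheduling with reconfigurable resources. arXiv:2401.00419, 2024.

M. Chaikovskaia, J.-P. Gayon, and A. Quilliot. Optimization of a fleet of reconfigurable robots. Manuscript, LIMOS, Clermont-Ferrand. Cited as CGQ.

F.-L. Chen, H.-L. Fu, Y. Wang, and J. Zhou. Partition of a set of integers into subsets with prescribed sums. *Taiwanese Journal of Mathematics*, 9(4):629–638, 2005.

V. Chvátal. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics*, 4(4):305–337, 1973.

W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

M. X. Goemans and T. Rothvoss. Polynomiality for bin packing with a constant number of item types. *Journal of the ACM*, 67(6), 2020.

R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics*, 17(2):416–429, 1969.

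A. Hassidim, H. Kaplan, and O. Tuval. Joint cache partition and job assignment on multi-core processors. arXiv:1210.4053, 2012.

D. S. Johnson, A. Demers, J. D. Ullman, M. R. Garey, and R. L. Graham. Worst-case performance bounds for simple one-dimensional packing algorithms. *SIAM Journal on Computing*, 3(4):299–325, 1974.

S. T. McCormick, S. R. Smallwood, and F. C. R. Spieksma. A polynomial algorithm for multiprocessor scheduling with two job lengths. *Mathematics of Operations Research*, 26(1):31–49, 2001.
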